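# SCREENING NEAR-ZERO ARMS IN CAPACITY-CONSTRAINED α-FAIR BANDITS: OPTIMAL PLANS AND A COMPLEXITY THRESHOLD AT α = 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In capacity-constrained bandits with an α-fair objective and α > 1, each sample of a near-zero base-arm can be arbitrarily expensive. We ask whether the cheapest way to screen out such base-arms can be computed. The answer depends on how the evidence is used. If every base-arm has its own multiplicative Chernoff confidence bound, there is a sharp threshold. The planning problem is convex and admits a fully polynomial approximation scheme for α ≤ 2. For every α > 2 it is APX-hard, and under the Unique Games Conjecture it has no constant-factor approximation. If evidence is pooled along alternating cycles, the threshold disappears: we compute a (1+η)-optimal plan in polynomial time for every α. This yields a learning algorithm that attains the exact asymptotic regret lower bound with 1 + o(1) planning calls in expectation.

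## 1 INTRODUCTION

Multi-agent bandits with arm capacities model the repeated assignment of $M$ agents to $N$ shared resources of unknown quality. Anonymous (2027) studies them under a weighted α-fair objective with α > 1, so that utility tends to $-\infty$ as a mean tends to zero. Their algorithms sample all agent–arm pairs (*base-arms*) uniformly and discard the poor ones using confidence bounds. This screening stage contributes $\widetilde O(\Delta_{\rm cov}G_{\max}/\mu^*_{\min})$ to the regret. Here $\Delta_{\rm cov}$ is the length of a covering schedule, $G_{\max}$ is the largest one-round loss, and $\mu^*_{\min}$ is the smallest mean in the optimal matching.

Capacities give the learner a choice that uniform screening ignores. An agent can enter a full arm only by displacing another agent. A reallocation can therefore be refuted by sampling all of its base-arms a little or one of them a lot. *Which choice is cheapest, and can it be computed?*

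**Novelty and Core Challenge: spreading versus concentrating samples.** The following informal calculation explains our results. Consider a cycle $C$ of equally weighted agents whose current means $u_m$ are small. Suppose each base-arm $e$ of the cycle has returned $x_e\log T$ zeros, so its upper confidence bound is about $1/x_e$. Separate confidence bounds refute the cycle when

$$\|x_C\|_{\alpha-1}\ \ge\ \|(1/u_m)_{m\in C}\|_{\alpha-1}.$$

By Hölder's inequality, the joint likelihood refutes it when

$$\|x_C\|_{(\alpha-1)/\alpha}\ \ge\ \|(1/u_m)_{m\in C}\|_{\alpha-1}.$$

The first constraint is convex exactly when α ≤ 2. The second is always convex, but there are exponentially many cycles, and the constraint is not additive along them. Rounding utilities does not help, because near zero a tiny relative change in a utility gap can change the required sample size by an unbounded factor. We round information instead.

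**Contributions.**

- **Optimal joint screening in polynomial time.** We give a fully polynomial approximation scheme for the information-theoretically optimal plan, for all α ≥ 0, weights and capacities (Theorem 1). The resulting learner has regret $(c(\mu)+o(1))\log T$, where the constant $c(\mu)$ cannot be improved (Theorem 2).
- **A threshold for confidence intervals.** The best plan based on separate confidence bounds has an approximation scheme for 1 < α ≤ 2 and is hard to approximate for every α > 2 (Theorem 3).
- **An exactly solvable family.** On a ring of $K$ agents, the optimal constant is smaller than the earlier screening term by a factor of order $K^2$. It is smaller than the best interval constant by a factor of order $K^{\min\{1,1/(\alpha-1)\}}$ (Proposition 1).

**Related Works.** The model and the representation of reallocations by augmented alternating cycles follow Anonymous (2027). Zhang et al. (2024) and Sarkar et al. (2026) treat welfare objectives that are sensitive to small rewards, without capacities.

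The constant $c(\mu)$ is an instance of the bound of Graves & Lai (1997), specialized to semi-bandits by Combes et al. (2015). The closest computational result is due to Cuvelier et al. (2021), for linear objectives and Gaussian rewards. Their method needs a budgeted maximization oracle. For matchings this oracle is approximate and a fixed factor is lost, as Xu et al. (2026) also note. Theorem 1 loses no such factor and handles non-Lipschitz objectives with the exact Bernoulli divergence. Tzeng et al. (2023) give an efficient method for the related problem of identifying the best action in the linear Gaussian model.

Pooling independent evidence is known to improve on separate intervals statistically (Combes et al., 2015; Degenne & Perchet, 2016). Separate intervals are usually regarded as the computationally easier option. For optimal planning with α > 2, our results reverse that order.

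We use several established ideas: budget rounding for restricted shortest paths (Hassin, 1992), the ellipsoid method with approximate separation (Karmarkar & Karp, 1982), and the estimate–plan–verify scheme of Lattimore & Szepesvári (2017). The graph problem in our hardness proof is a relative of concave time–cost trade-off (Falk & Horowitz, 1972), and our second reduction follows the link to vertex deletion used by Svensson (2013).

## 2 PROBLEM FORMULATION

There are $M$ agents and $N\ge2$ arms with capacities $C_n\ge1$ and $\sum_nC_n\ge M$. In each round, every agent is assigned to one arm, subject to the capacities. Each selected base-arm $e=(m,n)$ yields an observed reward in $[0,1]$ with mean $\mu_e\in(0,1)$. Rewards are independent across base-arms and i.i.d. over time.

**Utility and Regret.** Let $U(\theta)=\theta^{1-\alpha}/(1-\alpha)$, with $U=\log$ for α = 1. The value of a matching $p$ is $F(p)=\sum_{(m,n)\in p}w_mU(\mu_{mn})$, where the weights are positive and sum to one. We assume a unique optimal matching $p^*$, and write $\Gamma$ for its lead over the second-best matching. The regret is $R(T)=\sum_{t\le T}(F(p^*)-F(p^t))$. A policy is *uniformly good* if $\mathbb E R(T)=o(T^a)$ for all $a>0$ on every Bernoulli instance with a unique optimum.

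Let $E$ be the set of base-arms outside $p^*$, and let $u_m$ be the mean of agent $m$ under $p^*$. For $e=(m,n)\in E$, define the gain and the cost

$$g_e(\theta)=w_m\big(U(\theta)-U(u_m)\big),\qquad d_e=-g_e(\mu_e).$$

**Exchanges.** Regard $(m,n)\in E$ as an arc from the optimal arm of agent $m$ to arm $n$. Add a hub node, with an arc to every arm and an arc from every arm that is not full under $p^*$. Hub arcs have gain zero. An *exchange* is the nonempty set of base-arms on a simple directed cycle of this graph. Put $K=\min\{M,N\}$ and

$$\mathcal K=\{x\in\mathbb R_{\ge0}^E:\ \text{inflow}\le\text{outflow at every arm that is full under }p^*\}.$$

**Lemma 1.** *(i) An exchange has at most $K$ base-arms, and applying it to $p^*$ gives a feasible matching. (ii) For every feasible $p$, the indicator of $p\setminus p^*$ lies in $\mathcal K$. (iii) Every $x\in\mathcal K$ is a nonnegative combination of at most $3MN$ exchanges, computable in polynomial time.*

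*Proof.* All arcs of an agent leave the same arm, so a simple cycle moves each agent at most once. It raises the load only of the arm preceding the hub, which has spare capacity. This proves (i). A full arm cannot gain load, which proves (ii). For (iii), route the imbalances of $x$ through the hub and decompose the resulting circulation into simple cycles. □

Hence, for any values of the base-arms, $p^*$ is optimal if and only if no exchange has positive total gain. The vector $N(T)$ of pull counts on $E$ lies in $\mathcal K$, and

$$R(T)=d\cdot N(T),\qquad d\cdot x\ge \Gamma\|x\|_1/K\quad\text{for all }x\in\mathcal K. \tag{1}$$

A *plan* is a vector $x\in\mathcal K$. It prescribes $x_e\log T$ samples of each $e\in E$ and has regret $(d\cdot x)\log T$. The base-arms of $p^*$ can be sampled at no cost.

**Joint Plans.** An *alternative* is an exchange $C$ together with means $\theta\in(0,1)^C$ such that $\sum_{e\in C}g_e(\theta_e)\ge0$. With kl denoting the Bernoulli divergence, define

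$$\mathcal I(x)=\inf_{(C,\theta)}\sum_{e\in C}x_e\,\mathrm{kl}(\mu_e,\theta_e),\qquad c(\mu)=\min\{d\cdot x:\ x\in\mathcal K,\ \mathcal I(x)\ge1\}.$$

A *joint plan* is a plan with $\mathcal I(x)\ge1$.

**Interval Plans.** Let $\psi(a,b)=a\log(a/b)+b-a$ be the exponent of the multiplicative Chernoff bound. After $x\log T$ samples with average $a$, the corresponding upper confidence bound is

$$J(a,x)=\sup\{b\ge a:\ x\,\psi(a,b)\le1\}.$$

We read $U(\infty)$ as a limit, which is $0$ for α > 1. An *interval plan* is a plan for which $p^*$ stays optimal when every $\mu_e$, $e\in E$, is raised to $J(\mu_e,x_e)$. Let $c_{\rm int}(\mu)$ be the least cost $d\cdot x$ of an interval plan.

We use the elementary bounds

$$(\sqrt b-\sqrt a)^2\le\psi(a,b)\le b\quad(a\le b),\qquad \psi(a,b)\le\mathrm{kl}(a,b)\le\frac{\psi(a,b)}{1-b}\quad(a\le b<1). \tag{2}$$

In particular, the Chernoff exponent is asymptotically exact near zero.

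**Computation.** The parameter α is a fixed rational, and means and weights are rational inputs. An *approximation scheme* returns a feasible plan of cost at most $1+\eta$ times the optimum, in time polynomial in the input length, $1/\eta$ and $\log(2+1/\Gamma)$. For integer α ≠ 1, the last quantity is itself polynomial in the input length.

## 3 JOINT SCREENING: BUDGETED CYCLE SEARCH

### 3.1 Computing the Optimal Plan

To check a plan, we search for an alternative that uses less than one unit of information. Split this unit into $B$ tokens. Spending $j$ tokens on base-arm $e$ raises its mean to about the largest $\theta$ with $x_e\mathrm{kl}(\mu_e,\theta)\le j/B$. Let $\gamma_{ej}$ be the resulting gain and $a_{ej}$ the resulting divergence. Appendix A.2 specifies how they are rounded.

> **Algorithm 1: Budgeted Cycle Search**
>
> 1. Compute $\gamma_{ej}$ and $a_{ej}$ for $e\in E$ and $1\le j<B$. Hub arcs use no tokens and have gain zero.
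> 2. For each root node $o$ and all $0\le j<B$, set $V_0(o,j)=0$, and set $V_0(n,j)=-\infty$ for $n\ne o$.
> 3. For $h=0,\dots,N$, let $V_{h+1}(n',j)$ be the maximum of $V_h(n',j)$ and all values $V_h(n,j-i)+\gamma_{ei}$, over arcs $e:n\to n'$ and admissible token counts $i\le j$.
> 4. If $V_{N+1}(o,B-1)\le0$ for every root, **accept**.
> 5. Otherwise, split a closed walk of positive gain into simple cycles. Take one of positive gain, with base-arms $C$ and token counts $j_e$. **Return** the inequality $\sum_{e\in C}a_{ej_e}x_e\ge1$.

The recursion searches over walks, which may move an agent several times and need not describe a matching. This is harmless. A closed walk of positive gain contains a simple cycle of positive gain, and that cycle uses no more tokens than the walk. We therefore never need to solve a budgeted matching problem.

**Theorem 1.** *For every fixed α ≥ 0, the optimal joint plan admits an approximation scheme, for arbitrary weights and capacities.*

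The proof, in Appendix A.2, uses Algorithm 1 as an approximate separation oracle.

### 3.2 Regret Upper Bound and Lower Bound

A *cover cycle* is a fixed list of at most $MN$ matchings that together contain every base-arm.

> **Algorithm 2: Plan, Verify and Freeze**
>
> Start with $L=\log T+\sqrt{\log T}$. Whenever an attempt fails, double $L$ and start a new attempt with fresh samples. An attempt uses $\delta=1/\lceil L^{1/8}\rceil$.
>
> 1. Play $\lceil\sqrt L\rceil$ cover cycles and compute the averages $\hat\mu$. Fail unless they all lie in $[4\delta,1-3\delta]$.
> 2. Compute a δ-optimal matching $\hat p$ for $\hat\mu$. Set $\nu_e=\hat\mu_e-3\delta$ on $\hat p$ and $\nu_e=\hat\mu_e+2\delta$ elsewhere. Compute, to accuracy δ, the lead of $\hat p$ over all other matchings under $\nu$. Fail if the result is below $2\delta$.
> 3. Use Theorem 1 to compute a $(1+\delta)$-optimal joint plan $x$ for $\nu$. Decompose it as $x=\sum_C\omega_C\mathbf 1_C$.
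> 4. Play each exchange $C$ for $\lceil L\omega_C\rceil$ rounds. Then play $\lceil\sqrt L\rceil$ cover cycles, and play $\hat p$ for $\lceil L^2\rceil$ rounds.
> 5. If every base-arm's average in Step 4 is within $2\delta$ of $\hat\mu_e$, play $\hat p$ until the end. Otherwise fail.

**Theorem 2.** *Fix α ≥ 0 and an instance with a unique optimal matching. Algorithm 2 satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\le c(\mu).$$

*It makes $1+o(1)$ attempts in expectation, and the first attempt plans in time polynomial in $M$, $N$, $\log T$ and the encoding length of the weights. For Bernoulli rewards, every uniformly good policy satisfies $\liminf_T\mathbb E R(T)/\log T\ge c(\mu)$.*

The proof is in Appendix A.3. The lower bound is the standard Graves–Lai argument and is included for completeness.

**Remark 1.** Anonymous (2027) obtains an instance-dependent bound up to constants and logarithmic factors, using $O(\log\log T)$ auctions. Theorem 2 attains the exact constant and typically plans once. Its planning step is centralized, and it uses independence across agents, which their upper bounds do not need.

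## 4 INTERVAL SCREENING: A THRESHOLD AT α = 2

The feasibility of an interval plan can be checked by solving one assignment problem. Finding a cheap one can nevertheless be hard.

**Theorem 3.**

1. *For 1 < α ≤ 2, the interval plans form a convex set, and the optimal interval plan admits an approximation scheme.*
2. *For every α > 2, there is $\eta_\alpha>0$ such that approximating $c_{\rm int}(\mu)$ within a factor $1+\eta_\alpha$ is NP-hard.*
3. *For every α > 2, assuming the Unique Games Conjecture, approximating $c_{\rm int}(\mu)$ within any constant factor is NP-hard.*

*Parts 2 and 3 hold with equal weights, unit capacities, inverse-polynomial means and gaps, and agents whose favorite arms are all distinct. They also hold if $J$ is replaced by the Bernoulli KL upper confidence bound.*

We outline the argument and give the full proof in Appendix B.

**Step 1: Curvature.** The function $1/J(a,x)$ is concave in $x$. Hence $U(J(a,x))$ is convex in $x$ for 1 < α ≤ 2.

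**Step 2: Repairing negative cycles.** Put $r=1/(\alpha-1)$. Lowering the optimistic utility of a near-zero base-arm by $y$ takes a number of samples proportional to $y^r$. Interval screening thus contains the problem of lengthening arcs, at cost $\sum_ey_e^r$, until no negative cycle remains.

**Step 3: Concentration.** For α > 2 we have $r<1$, so it is cheaper to lengthen a few arcs by a lot. Choosing those arcs encodes Max-Cut and vertex deletion.

## 5 AN EXACTLY SOLVABLE FAMILY

Let α > 1, $r=1/(\alpha-1)$ and $M=N=K\ge3$, with unit capacities and equal weights. Agent $m$ has mean $u$ on arm $m$, mean $\epsilon$ on arm $m+1 \pmod K$, and mean $\beta=uK^{-r}/2$ elsewhere. For $\epsilon<\beta$ we have $G_{\max}=U(u)-U(\epsilon)$, and the screening term of Anonymous (2027) is $KG_{\max}/u$.

**Proposition 1.** *As $\epsilon\to0$ with the other parameters fixed,*

$$c(\mu)\sim\frac{G_{\max}}{K\log\frac1{1-u}},\qquad c_{\rm int}(\mu)\sim K^{\min\{1,r\}}\,\frac{G_{\max}}{Ku}.$$

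*Proof.* All costs $d_e$ are positive, and each ring arc costs $G_{\max}/K$. An exchange with nonnegative gain has $\sum_e\theta_e^{1-\alpha}\le Ku^{1-\alpha}$, so every $\theta_e\ge2\beta$. Put $1/\psi(\beta,2\beta)$ on every non-ring arc. This is a circulation whose cost does not depend on $\epsilon$, and it handles all exchanges except the ring under either definition.

For joint plans, the alternative $\theta\equiv u$ forces $\sum_{\rm ring}x_e\ge1/\mathrm{kl}(\epsilon,u)$. Spreading this amount evenly suffices: by concavity of $U$, every ring alternative has average at least $u$, and kl is convex.

For interval plans, $J(\epsilon,x)\ge1/x$ forces $\sum_{\rm ring}x_e^{\alpha-1}\ge Ku^{1-\alpha}$. Hence $\sum_{\rm ring}x_e\ge K^{\min\{1,r\}}/u$. For α ≤ 2, this is asymptotically attained by putting $1/\psi(\epsilon,u)$ on every ring arc. For α > 2, it is asymptotically attained by adding $1/\psi(\epsilon,2\beta)$ to one ring arc and to its reverse. □

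## 6 CONCLUSION

The statistically optimal way to screen near-zero base-arms can be computed to any accuracy in polynomial time, at every level of fairness. With separate confidence bounds, screening can cost a factor of order $K$ more, and optimizing it becomes intractable exactly when α exceeds 2. Our regret guarantee is asymptotic for each fixed instance. Finite-horizon optimality and a fully decentralized planning step remain open.

## A OMITTED PROOFS IN SECTION 3

Choose $\rho>0$ so that all means lie in $[\rho,1-\rho]$. Then $U'\ge1$ on $(0,1]$ and $U'\le\rho^{-\alpha}$ on $[\rho,\infty)$. Write $w(C)$ for the total weight of the agents in $C$. Let $\bar x\in\mathcal K$ count the pulls of one cover cycle, so that $\bar x\ge\mathbf 1$ and $d\cdot\bar x\le MN\rho^{-\alpha}$.

### A.1 Basic Properties

**Lemma 2 (Margin).** *Let $(C,\theta)$ be an alternative, let $s\in(0,1]$, and put $\theta^s_e=(1-s)\theta_e+s(1-\rho/2)$. Then $\theta_e^s\in[s/2,\,1-s\rho/2]$, and for every $x\ge0$,*

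$$\sum_Cg_e(\theta^s_e)\ge\frac{s\rho\,w(C)}2,\qquad \sum_Cx_e\mathrm{kl}(\mu_e,\theta_e^s)\le\sum_Cx_e\mathrm{kl}(\mu_e,\theta_e)+\frac{2s\|x\|_1}\rho.$$

*Proof.* We have $g_e(1-\rho/2)\ge w_m\rho/2$ and $\mathrm{kl}(\mu_e,1-\rho/2)\le\log(2/\rho)\le2/\rho$. Now use the concavity of $g_e$ and the convexity of kl. □

**Lemma 3 (Range).** *With $c_0=\Gamma\rho/(2K)$,*

$$c_0\le c(\mu)\le c_{\rm int}(\mu)\le9MN\rho^{-3\alpha}\Gamma^{-2}.$$

*Proof.* The alternative $\theta\equiv1-\rho/2$ forces $\|x\|_1\ge\rho/2$ for every joint plan. The first inequality then follows from (1).

Let $x$ be an interval plan. An alternative of positive gain has some $\theta_e>J(\mu_e,x_e)$, so $x_e\mathrm{kl}(\mu_e,\theta_e)\ge1$ by (2). Alternatives of zero gain are limits of these. Thus $x$ is a joint plan.

Finally, $\Gamma\rho^\alpha\le1$, so by (2) the plan $9\Gamma^{-2}\rho^{-2\alpha}\bar x$ gives $J(\mu_e,x_e)\le\mu_e+\Gamma\rho^\alpha$. This raises the gain of each exchange by at most Γ, so it is an interval plan. □

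**Lemma 4 (Semicontinuity).** $\limsup_{\nu\to\mu}c(\nu)\le c(\mu)$.

*Proof.* Shrink ρ so that it is valid in a neighborhood of μ on which $p^*$ remains the unique optimum. Fix an optimal joint plan $x$ for μ, and fix $s\in(0,1)$.

Let $(C,\theta)$ be an alternative for ν. By Lemma 2, $(C,\theta^s)$ is an alternative for μ once $|U(\nu_e)-U(\mu_e)|\le s\rho/2$ on $p^*$. Since $\theta^s$ lies in a fixed compact subset of $(0,1)^C$,

$$1\le\sum_Cx_e\mathrm{kl}(\mu_e,\theta^s_e)\le\sum_Cx_e\mathrm{kl}(\nu_e,\theta_e)+2s\|x\|_1/\rho+o(1),$$

uniformly in $(C,\theta)$. As $s$ is arbitrary, $(1+o(1))x$ is a joint plan for ν. The cost vector is continuous in the means, which completes the proof. □

### A.2 Proof of Theorem 1

Let $\eta\le1/4$, and suppose $\|x\|_1\le X$ with $X\ge1$. Set

$$B=\lceil(2K+1)/\eta\rceil,\qquad s=\eta\rho/(2X),\qquad \theta_{\max}=1-s\rho/2.$$

For $1\le j<B$, find a rational $\theta_{ej}\in[\mu_e,\theta_{\max}]$ with $x_e\mathrm{kl}(\mu_e,\theta_{ej})\le(j-\frac13)/B$, such that either $\theta_{ej}=\theta_{\max}$ or $x_e\mathrm{kl}(\mu_e,\theta_{ej})\ge(j-\frac23)/B$. The function $x_e\mathrm{kl}(\mu_e,\cdot)$ is nondecreasing and $2X/(s\rho)$-Lipschitz on this interval, so bisection finds such a point with polynomially many bits.

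Let $a_{ej}$ be $\mathrm{kl}(\mu_e,\theta_{ej})$ rounded up by at most $1/(3BX)$. Let $\gamma_{ej}$ be $g_e(\theta_{ej})$ rounded down by at most $w_ms\rho/4$. Both are rounded to a fixed dyadic grid. Then $x_ea_{ej}\le j/B$, and

$$\gamma_{ej}\ge g_e(\theta)-w_ms\rho/4\quad\text{whenever }\theta\le\theta_{\max}\text{ and }x_e\mathrm{kl}(\mu_e,\theta)\le(j-1)/B. \tag{3}$$

**Lemma 5 (Separation).** *Algorithm 1 runs in polynomial time. Any inequality it returns is violated by $x$ and satisfied by every joint plan. If it accepts, then $\mathcal I(x)\ge1-2\eta$.*

*Proof.* By induction, $V_h(n,j)$ is the largest rounded gain of a walk from the root to $n$ with at most $h$ arcs and at most $j$ tokens. The recursion takes $O(MN^3B^2)$ operations over all roots.

Suppose the algorithm does not accept. The traversals of a closed walk can be partitioned into simple cycles, so one cycle has positive rounded gain and uses at most $B-1$ tokens. It contains a base-arm because hub arcs have gain zero. Gains were rounded down, so $(C,(\theta_{ej_e})_e)$ is an alternative. Divergences were rounded up, so every joint plan satisfies the returned inequality. On the other hand, $\sum_Ca_{ej_e}x_e\le(B-1)/B<1$.

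Now suppose some alternative has information less than $1-2\eta$. By Lemma 2, $\theta^s$ has information less than $1-\eta$ and gain at least $s\rho w(C)/2$. Assign $j_e=\lceil Bx_e\mathrm{kl}(\mu_e,\theta_e^s)\rceil+1$ tokens to each $e\in C$. Their total is at most $B(1-\eta)+2K\le B-1$. By (3), the rounded gain is at least $s\rho w(C)/4>0$. The cycle has at most $N+1$ arcs, so the algorithm does not accept. □

We use the following result (Grötschel et al., 1988, Theorem 6.4.1). Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, one can find a point in it, or conclude that it is empty, in oracle-polynomial time.

Solving assignment problems at increasing precision gives $p^*$ and a rational lower bound on Γ within a factor of two. We use this bound in place of Γ. Round $d$ up to a rational vector $\tilde d$ with error at most $\eta\Gamma/K$. By (1), $d\cdot x\le\tilde d\cdot x\le(1+\eta)\,d\cdot x$ on $\mathcal K$.

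For a budget $b$, put $X=\max\{1,Kb/\Gamma\}$. Let $P_b$ consist of all $x\in\mathcal K$ with $\tilde d\cdot x\le b$ that satisfy every inequality Algorithm 1 can return with this $X$. These inequalities have polynomial encoding length. By Lemma 5, $P_b$ is nonempty when $b\ge(1+\eta)c(\mu)$.

Run the ellipsoid method on $P_b$. At each query, check the explicit constraints first and then call Algorithm 1, stopping if it accepts. Until then, all answers are valid separations. Moreover, Algorithm 1 accepts every point of $P_b$. So the run finds an accepted point whenever $P_b\ne\varnothing$.

Try $b=c_0(1+\eta)^k$ for $k=0,1,\dots$. By Lemma 3, after polynomially many trials we obtain an accepted $x$ with $d\cdot x\le(1+\eta)^2c(\mu)$. Then $x/(1-2\eta)$ is a joint plan. Rescaling η proves the theorem. □

### A.3 Proof of Theorem 2

We may let attempts continue past round $T$, since this only adds regret. Assume throughout that $T$ is large.

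**Step 1: Wrong freezes are rare.** Condition on Steps 1–3 of an attempt, and suppose $\hat p\ne p^*$. The sample sizes in Step 4 are now fixed, and the averages of different base-arms are independent.

If $\mu_e<\nu_e$ for some $e\in\hat p$, passing the test requires that base-arm's average to exceed its mean by δ. This has probability at most $e^{-2L^2\delta^2}\le e^{-L}$.

Otherwise, $\mu_e\ge\nu_e$ on $\hat p$. Since $\hat p$ is suboptimal, some exchange $C$ relative to $\hat p$ has positive gain under μ. Hence $\theta_e=\max\{\mu_e,\nu_e\}$ defines an alternative for ν. Passing requires every $e\in C$ to have average at most $\nu_e$, based on at least $Lx_e$ samples. By the Chernoff–Hoeffding bound and independence, this has probability at most

$$\exp\Big(-L\sum_Cx_e\mathrm{kl}(\nu_e,\theta_e)\Big)\le e^{-L}.$$

Summing over attempts, a wrong freeze has probability $o(1/T)$ and contributes $o(1)$ to the regret.

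**Step 2: Typical attempts succeed.** Call an attempt *typical* if all averages computed in Steps 1 and 4 are within δ of their means. By Hoeffding's inequality, an attempt is atypical with probability at most $4MN\exp(-L^{1/4}/2)$.

In a typical attempt, $\hat p=p^*$, $\|\nu-\mu\|_\infty\le4\delta$, and all tests pass. Let $d^\nu$ be the cost vector of ν. By (1) and Lemma 4,

$$d\cdot x\le(1+o(1))\,d^\nu\cdot x\le(1+o(1))\,c(\nu)\le c(\mu)+o(1).$$

A typical first attempt therefore has regret at most $L\,d\cdot x+O(\sqrt L)\le(c(\mu)+o(1))\log T$.

**Step 3: Other attempts are negligible.** Whenever Step 3 is reached, ν has means in $[\delta,1-\delta]$ and gap at least δ. By Lemma 3 and (1), the attempt lasts a number of rounds polynomial in $L$. By Theorem 1, its planning time is polynomial as well. A further attempt occurs only after an atypical one. Atypical attempts and their successors thus contribute at most $\sum_L\mathrm{poly}(L)\exp(-L^{1/4}/2)=o(1)$ to both the regret and the number of attempts. Here $L$ ranges over the doubling sequence.

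**Step 4: Lower bound.** Let $\mu'$ agree with μ on $p^*$ and have a unique optimum different from $p^*$. Under a uniformly good policy, the event that $p^*$ is played more than $T/2$ times has probability $1-o(1)$ under μ. Under $\mu'$ it has probability $o(T^{a-1})$ for every $a>0$. The chain rule and the data-processing inequality give

$$\sum_{e\in E}\mathbb E_\mu[N_e(T)]\,\mathrm{kl}(\mu_e,\mu'_e)\ge(1-o(1))\log T.$$

Suppose $\liminf_T\mathbb ER(T)/\log T$ is finite. By (1), it equals $d\cdot x$ for some limit point $x\in\mathcal K$ of $\mathbb E N(T)/\log T$. This $x$ satisfies $\sum_ex_e\mathrm{kl}(\mu_e,\mu_e')\ge1$ for all such $\mu'$.

Every alternative, extended by μ outside $C$, is a limit of such instances. Indeed, raising θ slightly makes $p^*$ strictly suboptimal, and ties between matchings lie on finitely many hyperplanes in the coordinates $(U(\mu'_e))_{e\in E}$. Hence $\mathcal I(x)\ge1$, and so $d\cdot x\ge c(\mu)$. □

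## B OMITTED PROOFS IN SECTION 4

### B.1 Proof of Theorem 3, Part 1

**Step 1: Convexity.** Put $\sigma(x)=a/J(a,x)\in[0,1)$ and $k(\sigma)=1/\sigma-1+\log\sigma$. Then $ax=1/k(\sigma)$. We have

$$k'=-\frac{1-\sigma}{\sigma^2},\qquad k''=\frac{2-\sigma}{\sigma^3},\qquad 0<k\le\frac{(1-\sigma)^2}{\sigma},$$

where the last bound uses $\log\sigma\le\sigma-1$. Thus $kk''\le2(k')^2$, so $1/k$ is increasing and convex. Its inverse is increasing and concave, and therefore so is $\sigma(x)$. For 1 < α ≤ 2, it follows that

$$U(J(a,x))=-\frac{a^{1-\alpha}\,\sigma(x)^{\alpha-1}}{\alpha-1}$$

is decreasing and convex. Write $h_e(x)=g_e(J(\mu_e,x))$. Interval plans are defined by the constraints $\sum_Ch_e(x_e)\le0$, so they form a convex set.

**Step 2: A linear program.** Let $x^*$ be an optimal interval plan. Put $z_0=\eta c_0\rho^\alpha/(MN)$ and $x'=x^*+z_0\bar x$, so that $d\cdot x'\le(1+\eta)c_{\rm int}(\mu)$. Consider the grid $z_j=z_0(1+\eta)^j$. By Lemma 3 and (1), polynomially many grid points reach beyond $(1+\eta)^2\|x'\|_\infty$.

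For $j\ge1$, choose a rational $h_{ej}\in[h_e(z_j),h_e(z_{j-1})]$. Polynomially many bits suffice, because consecutive values of $J$ differ by at least $1/z_{j-1}-1/z_j$ and are at most $(1+z_0^{-1/2})^2$.

Minimize $\tilde d\cdot x$ over $x\in\mathcal K$, probability vectors $(\omega_{ej})_j$, and node potentials π, subject to

$$x_e\ge\sum_j\omega_{ej}z_j,\qquad \sum_j\omega_{ej}h_{ej}\le\pi_{{\rm head}(e)}-\pi_{{\rm tail}(e)}\qquad(e\in E),$$

and $\pi_{\rm head}\ge\pi_{\rm tail}$ on hub arcs.

By Jensen's inequality, $h_e(x_e)\le\sum_j\omega_{ej}h_{ej}$, so every solution is an interval plan. Conversely, for each $e$, put all weight on the index $j$ for which $z_{j-1}$ is the least grid point that is at least $x'_e$. Then $h_{ej}\le h_e(x_e^*)$, so no cycle has positive gain and suitable potentials exist. Also $z_j\le(1+\eta)^2x_e'$, so $(1+\eta)^2x'$ is feasible. The optimal value is therefore at most $(1+\eta)^4c_{\rm int}(\mu)$. □

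### B.2 Embedding a Cycle Repair Problem

Fix α > 2 and $r=1/(\alpha-1)<1$. A *repair instance* is a complete digraph on $n$ nodes with a distinguished root. Each arc is either *fixed*, with an integer length $\ell_e\in[0,n]$, or *adjustable*, with length $y_e-1$ for a variable $y_e\ge0$. All arcs incident to the root are fixed. Define

$$\mathrm{OPT}=\min\Big\{\sum_{e\text{ adjustable}}y_e^r:\ \text{no cycle has negative length}\Big\}.$$

Every length is at least $-1$, so an arc of length at least $n-1$ lies on no negative simple cycle. We may therefore assume $y_e\le n$, and we may represent absent arcs by fixed arcs of length $n$.

**Lemma 6 (Embedding).** *From a repair instance, one can construct in polynomial time a bandit instance with the properties listed in Theorem 3, and an efficiently approximable scale $S>0$, such that $|c_{\rm int}(\mu)/S-\mathrm{OPT}|\le1/n$. The same holds with the KL confidence bound.*

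*Proof.* Take one agent and one unit-capacity arm for each node, with equal weights. Agent $i$ has mean $u$ on arm $i$. For each arc $e=(i,j)$, choose a rational mean $\mu_e=u\kappa_e^{-r}$, where

- $\kappa_e\in[1+\ell_e+\xi,\ 1+\ell_e+2\xi]$ if $e$ is fixed;
- $\kappa_e=1+Z$ if $e$ is adjustable.

The small parameters $u,\xi$ and the large parameter $Z$ are chosen below. Every $\kappa_e$ exceeds one, so arm $i$ is the unique favorite of agent $i$. The exchanges are exactly the simple cycles.

Put $A=|U(u)|/n$ and $S=AZ/u$. Since $U(ut^{-r})=tU(u)$, we have

$$g_e(ut^{-r})=-A(t-1). \tag{4}$$

In particular, $d_e=AZ$ on adjustable arcs and $0<d_e\le A(n+1)$ on fixed arcs.

Let $I(a,x)=\sup\{b\in[a,1):x\,\mathrm{kl}(a,b)\le1\}$ be the KL confidence bound. By (2) and the inequality $\mathrm{kl}(a,b)\le-\log(1-b)$ for $b\ge a$,

$$\max\{a,\,1/(x+1)\}\le I(a,x)\le J(a,x).$$

It therefore suffices to prove the upper bound for $J$ and the lower bound for $I$.

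**Step 1: Upper bound.** Let $y\le n$ be an optimal repair. Put $t_e=y_e$ on adjustable arcs and $t_e=1+\ell_e$ on fixed arcs. Define the demands $q_e=1/\psi(\mu_e,ut_e^{-r})$, with $q_e=0$ if $t_e=0$. By (4), every plan $x\ge q$ is an interval plan. By (2),

$$uq_e\le t_e^r\big(1-(t_e/\kappa_e)^{r/2}\big)^{-2}.$$

This is at most $y_e^r\big(1+O((n/Z)^{r/2})\big)$ on adjustable arcs, and it is $O(n^3/\xi^2)$ on fixed arcs.

Close each arc into a cycle using at most two arcs at the root, and send $q_e$ units around that cycle. The resulting plan equals $q$ on adjustable arcs and has total mass at most $3\|q\|_1$. Hence

$$c_{\rm int}(\mu)/S\le\mathrm{OPT}+O\big(n^3(n/Z)^{r/2}+n^6/(\xi^2Z)\big).$$

**Step 2: Lower bound.** Let $x$ be feasible for $I$. Give arc $e$ the length $-g_e(I(\mu_e,x_e))/A$, so that no cycle is negative. By (4), this length is at most $\ell_e+2\xi$ on fixed arcs and at most $(u(x_e+1))^{1/r}-1$ on adjustable arcs.

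Cycles consisting of fixed arcs are nonnegative under the original lengths. It follows that $y_e=(u(x_e+1))^{1/r}+2n\xi$ is a feasible repair. The function $y\mapsto y^r$ is subadditive, so

$$\mathrm{OPT}\le u\sum_{e\text{ adjustable}}x_e+n^2\big(u+(2n\xi)^r\big)\le\frac{d\cdot x}S+n^2\big(u+(2n\xi)^r\big).$$

Choose $1/u$ and $1/\xi$, and then $Z$, of sufficiently large polynomial size in $n$. Both errors are then at most $1/n$, and all means and gaps are at least inverse polynomial. □

### B.3 Proof of Theorem 3, Part 2

Given a graph $(V,H)$, add a root $o$. For each $i\in V$, use fixed arcs $o\to i$ of length $0$ and $i\to o$ of length $1$. For each edge $\{i,j\}\in H$, make both $i\to j$ and $j\to i$ adjustable. All other arcs are absent.

There is no negative cycle if and only if some potential π with $\pi_o=0$ has $\pi_j-\pi_i$ at most the length of every arc $i\to j$. This means that $\pi\in[-1,0]^V$ and $y_{ij}\ge1+\pi_j-\pi_i$. Therefore

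$$\mathrm{OPT}=\min_{\pi\in[-1,0]^V}\sum_{\{i,j\}\in H}\big[(1+\pi_j-\pi_i)^r+(1+\pi_i-\pi_j)^r\big].$$

The objective is concave, so it is minimized at a vertex of the cube. There, a cut edge contributes $2^r$ and an uncut edge contributes $2$. Thus

$$\mathrm{OPT}=2|H|-(2-2^r)\,\mathrm{maxcut}(V,H).$$

We have $2-2^r>0$ and $\mathrm{maxcut}\ge|H|/2$. By Lemma 6, a $(1+\eta)$-approximation of $c_{\rm int}$ estimates the maximum cut with relative error at most $4\eta/(2-2^r)+o(1)$. Approximating Max-Cut within any factor below $17/16$ is NP-hard (Håstad, 2001). Taking η small enough proves the claim. □

### B.4 Proof of Theorem 3, Part 3

We use the following consequence of the DAG vertex deletion theorem of Svensson (2013). Assuming the Unique Games Conjecture, for every fixed $k\ge2$ it is NP-hard to distinguish the following two cases for a directed acyclic graph on a vertex set $V$:

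- **Yes:** deleting at most $2|V|/k$ vertices leaves no path on $k$ vertices.
- **No:** every set of at least $|V|/2$ vertices contains a path on $2k$ vertices.

Replace each vertex $v$ by an adjustable arc $v^-\to v^+$, and each arc $v\to v'$ by a fixed arc $v^+\to v'^-$ of length $0$. Add a root $o$ with fixed arcs $o\to v^-$ of length $0$ and $v^+\to o$ of length $k$. All other arcs are absent. Every cycle passes through the root, so $y$ is a feasible repair exactly when

$$k+\sum_{v\in P}(y_v-1)\ge0\quad\text{for every path }P.$$

In the Yes case, put $y_v=k$ on deleted vertices and $y_v=0$ elsewhere. A path containing $j$ deleted vertices has at most $jk+k-1$ vertices, so this is feasible. Hence $\mathrm{OPT}\le2k^{r-1}|V|$.

In the No case, the set $\{v:y_v<1/2\}$ contains no path on $2k$ vertices, so it has fewer than $|V|/2$ elements. Hence $\mathrm{OPT}\ge|V|/4$.

The ratio between the two bounds is $k^{1-r}/8$, which is unbounded in $k$ because $r<1$. Lemma 6 transfers this gap to $c_{\rm int}$. □
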